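# Unbalanced Sliced Optimal Transport Converges at a Dimension-Dependent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport can be sliced and unbalanced in either order, which gives sliced unbalanced OT (SUOT) and unbalanced sliced OT (USOT). Empirical measures converge in SUOT at a one-dimensional rate, and experiments have suggested the same for USOT. We show that this fails in the worst case. Take Kullback–Leibler penalties, the cost $|s-t|^p$, and measures on the unit ball of $\mathbb R^d$. The minimax rate of SUOT is $n^{-2p/(2p+1)}$ in every dimension. In USOT, no estimator beats $n^{-1+d/(2pd+1)}$, and the empirical measure attains this rate when $1\le p<\min\{5/4,d/(d-1)\}$. For $p=2$, the exponent of SUOT is $4/5$, while no exponent above $2/3$ holds for USOT in all dimensions. For every $p$, we also find the exact minimax rate of USOT with $K$ linearly independent slices and bounded projections. Finally, we prove that $\mathrm{USOT}\lesssim\mathrm{SUOT}^{1/2}$ and that the exponent $1/2$ is optimal.

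## 1 Introduction

Transport losses are usually evaluated on samples, so it matters how quickly the loss between a distribution and its empirical measure decays. Bonet et al. (2024) proposed two losses for high-dimensional data. SUOT reweights each projection of the inputs separately, whereas USOT uses one reweighting for all projections. Their Theorem 3.4 transfers univariate convergence rates to SUOT. They leave the sample complexity of USOT open, and observe on Gaussian data that both losses decay with the same slope in every dimension tested. Their Appendix C.5 asks whether this extends to other distributions.

**Rates for Unbalanced Optimal Transport.** The closest statistical results are those of Struleva et al. (2025). They obtain sharp rates for the Kantorovich–Rubinstein distance, and upper bounds of the same order as in balanced transport for other unbalanced distances. For the Gaussian–Hellinger–Kantorovich (GHK) distance of Liero et al. (2018) on an interval, this order is $n^{-1/4}$. Our results give the sharp order $n^{-4/5}$ for its square. Other recent work concerns transport–growth pairs (Ponnoprat et al., 2026) and entropic regularization (Andrade et al., 2026).

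**Rates for Sliced Optimal Transport.** Averages of univariate divergences inherit univariate rates (Nadjahi et al., 2020), and the balanced case is well understood (Manole et al., 2022; Tran, 2026). USOT is not such an average. Its rate involves the exponent $1/(2d)$ of half-space discrepancy theory (Alexander, 1990). In the balanced setting, Niles-Weed and Shkrob (2026) use discrepancy to study comparison inequalities, and Park and Slepčev (2023) relate sliced distances to the Sobolev norm $\dot H^{-(d+1)/2}$.

**Contributions.** We determine the minimax rate of SUOT and prove that USOT is slower by a power of $n$, for every $d\ge2$ and $p\ge1$. With uniformly distributed slices, we find the exact exponent of USOT on an interval of $p$ containing $1$. Outside this interval, including at $p=2$, our upper and lower bounds do not match. With finitely many linearly independent slices, we find the exact rate for every $p$. We also improve the exponent $1/(d+1)$ that Bonet et al. obtain between the two losses to its optimal value $1/2$.

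**Outline.** Section 2 fixes the setting. Section 3 treats uniformly distributed slices and compares the two losses. Section 4 treats finitely many slices. Proofs are in Appendices A and B.

## 2 Background

### 2.1 Notations

Fix $p\ge1$ and $\rho>0$. Let $\mathsf B$ be the closed unit ball of $\mathbb R^d$, and $\mathcal P(\mathsf Y)$ the set of probability measures on $\mathsf Y$. We write $\sigma$ for the uniform probability on $\mathbb S^{d-1}$, and $\theta_\sharp\alpha$ for the image of $\alpha$ under $x\mapsto\theta\cdot x$. The empirical measure of $n$ independent samples from $\alpha$ is $\hat\alpha_n$. A slab of width $L$ is a set $\{x:\theta\cdot x\in I\}$, where $|\theta|=1$ and $I$ is an interval of length $L$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,p,\rho$.

### 2.2 Unbalanced and Sliced Losses

For finite positive measures, set $\mathrm{KL}(\pi|\alpha)=\int(u\log u-u+1)\,d\alpha$ if $\pi=u\alpha$, and $+\infty$ if $\pi\not\ll\alpha$. We often use $\mathrm{KL}(u\alpha|\alpha)\le\int(u-1)^2d\alpha$.

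Let $\mathrm{OT}$ be the optimal transport cost on $\mathbb R$ for $|s-t|^p$, and let $\mathrm{SOT}(\alpha,\beta)=\int\mathrm{OT}(\theta_\sharp\alpha,\theta_\sharp\beta)\,d\sigma(\theta)$. Following Bonet et al. (2024), define
$$
\begin{aligned}
\mathrm{UOT}(\mu,\nu)&=\inf_{\pi_1,\pi_2}\ \mathrm{OT}(\pi_1,\pi_2)+\rho\,\mathrm{KL}(\pi_1|\mu)+\rho\,\mathrm{KL}(\pi_2|\nu),\\
\mathrm{SUOT}(\alpha,\beta)&=\int\mathrm{UOT}(\theta_\sharp\alpha,\theta_\sharp\beta)\,d\sigma(\theta),\\
\mathrm{USOT}(\alpha,\beta)&=\inf_{\pi_1,\pi_2}\ \mathrm{SOT}(\pi_1,\pi_2)+\rho\,\mathrm{KL}(\pi_1|\alpha)+\rho\,\mathrm{KL}(\pi_2|\beta).
\end{aligned}
$$
The three losses coincide when $d=1$. The GHK setting is $p=2$.

### 2.3 Convergence Rates

For a loss $\mathcal L$ and a closed set $\mathsf Y$, the empirical and minimax risks are
$$
\mathcal E_n(\mathcal L;\mathsf Y)=\sup_{\alpha\in\mathcal P(\mathsf Y)}\mathbb E\,\mathcal L(\alpha,\hat\alpha_n),
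\qquad
\mathcal R_n(\mathcal L;\mathsf Y)=\inf_{\hat\beta}\sup_{\alpha\in\mathcal P(\mathsf Y)}\mathbb E\,\mathcal L(\alpha,\hat\beta).
$$
Here $\hat\beta$ ranges over $\mathcal P(\mathsf Y)$-valued estimators based on $n$ samples, so $\mathcal R_n\le\mathcal E_n$. We omit $\mathsf Y$ when it is $\mathsf B$. The risk $\mathcal E_n$ is the quantity in Theorem 3.4(ii) of Bonet et al. (2024). Both risks are worst-case quantities, and the hardest $\alpha$ may depend on $n$.

For measures on $[-1,1]$ with distribution functions $F$ and $G$, we have $\mathrm{OT}\le2^{p-1}\int|F-G|$. Hence
$$
\mathcal E_n(\mathrm{USOT})\le\mathcal E_n(\mathrm{SOT})\le 2^{p}\,n^{-1/2}.\tag{1}
$$
A measure with two atoms shows that this order is exact for SOT. The question is how much unbalancing improves on (1), and whether the improvement depends on $d$.

## 3 Convergence Rates of Sliced Unbalanced OT and Unbalanced Sliced OT

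We study each loss in turn, then compare them.

### 3.1 Sliced Unbalanced Optimal Transport

**Theorem 3.1 (SUOT: Minimax rate).** *For all $d\ge1$ and $p\ge1$,*
$$\mathcal R_n(\mathrm{SUOT})\asymp\mathcal E_n(\mathrm{SUOT})\asymp n^{-\frac{2p}{2p+1}}.$$

The constant in the upper bound does not depend on $d$. We deduce this theorem in Appendix B from the one-slice case of Theorem 4.1.

### 3.2 Unbalanced Sliced Optimal Transport

Our main result is that no estimator achieves this rate in USOT.

**Theorem 3.2 (USOT: Lower bounds).** *For all $d\ge2$ and $p\ge1$,*
$$
\text{(i)}\quad\mathcal R_n(\mathrm{USOT})\gtrsim n^{-1+\frac d{2pd+1}},
\qquad
\text{(ii)}\quad\mathcal R_n(\mathrm{USOT})\gtrsim n^{-1+\frac{d-1}{3d+4p-3}}.
$$

Since $d/(2pd+1)>1/(2p+1)$, part (i) separates USOT from SUOT in every dimension $d\ge2$.

The following heuristic explains the exponent. Spread $N$ atoms through the ball. Correcting all their weights costs $N/n$. A substantially cheaper reweighting leaves a mass error of order $N^{-1/(2d)}n^{-1/2}$ in a typical half-space. The projected atoms are about $1/N$ apart, so transporting this error costs $N^{1-p-1/(2d)}n^{-1/2}$. Equating the two costs gives (i). SUOT adapts its reweighting to each direction, and so obeys this computation with $d=1$.

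Part (ii) places the atoms on the sphere, where each is isolated in some directions. For $p=2$, it is the stronger bound when $d\ge9$.

**Theorem 3.3 (USOT: Upper bound).** *Let $d\ge2$, and let $b$ satisfy $0\le b\le(d-1)(p-1)$ and $b<\min\{(d-1)/4,\,1\}$. Then, with a constant that also depends on $b$,*
$$\mathcal E_n(\mathrm{USOT})\lesssim n^{-1+\frac d{2d+2p-1+2b}}.$$

For $p>1$, transport is expensive across nearly empty slabs. The proof bounds how often such slabs can cut through the support. When $b=(d-1)(p-1)$ is allowed, the result matches Theorem 3.2(i).

**Corollary 3.4 (USOT: Minimax rate).** *If $d\ge2$ and $1\le p<\min\{5/4,\,d/(d-1)\}$, then*
$$\mathcal R_n(\mathrm{USOT})\asymp\mathcal E_n(\mathrm{USOT})\asymp n^{-1+\frac d{2pd+1}}.$$

For $p=1$, the rate is $n^{-(d+1)/(2d+1)}$. The best exponent valid in all dimensions is then $1/2$, the exponent of balanced SOT.

### 3.3 Comparative Analysis

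Table 1 collects the exponents for the two usual costs.

| | SOT | SUOT | USOT, $d=2$ | USOT, $d=3$ | USOT, $d\to\infty$ |
|---|---|---|---|---|---|
| $p=1$ | $1/2$ | $2/3$ | $3/5$ | $4/7$ | $1/2$ |
| $p=2$ | $1/2$ | $4/5$ | $[11/15,\,7/9]$ | $[7/10,\,10/13]$ | $[1/2,\,2/3]$ |

*Table 1: Supremum of the exponents $\kappa$ for which the risk is $O(n^{-\kappa})$. Intervals mark the cases where our bounds do not match.*

Theorems 3.10 and 3.11 of Bonet et al. (2024) give $\mathrm{SUOT}\le\mathrm{USOT}\lesssim\mathrm{SUOT}^{1/(d+1)}$. The next result gives the optimal form of the second inequality.

**Theorem 3.5 (Optimal comparison).** *For all $\alpha,\beta\in\mathcal P(\mathsf B)$,*
$$\mathrm{USOT}(\alpha,\beta)\le C(p,\rho)\,\mathrm{SUOT}(\alpha,\beta)^{1/2}.$$
*For every $d\ge2$ and $p\ge1$, there are $\beta$ and $(\alpha_\varepsilon)_{0<\varepsilon<1}$ in $\mathcal P(\mathsf B)$ such that*
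$$\mathrm{USOT}(\alpha_\varepsilon,\beta)\gtrsim\varepsilon,\qquad\sup_\theta\mathrm{UOT}(\theta_\sharp\alpha_\varepsilon,\theta_\sharp\beta)\lesssim\varepsilon^2.$$

Finally, the remaining gap at $p=2$ is linked to incidence geometry.

**Proposition 3.6 (GHK: Relation to point–line distances).** *Let $d=p=2$, and suppose that $\mathcal E_n(\mathrm{USOT})\le Cn^{-\kappa}$ for all $n$, with $0<\kappa<1$. Then any points $x_0,\dots,x_N\in\mathsf B$ and lines $l_i\ni x_i$ satisfy*
$$\min_{i\ne j}\operatorname{dist}(x_j,l_i)\le C'N^{-\kappa/(6-6\kappa)},$$
*where $C'$ depends only on $C,\kappa,\rho$.*

Any $\kappa>3/4$ would therefore give a power saving over the pigeonhole bound $N^{-1/2}$ in the minimal distance problem, which underlies bounds for Heilbronn's triangle problem. The true order there is $N^{-2/3+o(1)}$ (Cohen et al., 2024; Pohoata, 2026). This is consistent with $\kappa=7/9$, but shows what a proof of that exponent would have to contain.

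## 4 Convergence Rates with Finitely Many Slices

In computations, $\sigma$ is replaced by the uniform measure on directions $\theta_1,\dots,\theta_K$. Denote the resulting loss by $\mathrm{USOT}_K$. We consider measures with bounded projections, that is, measures on
$$\mathsf P=\{x:|\theta_k\cdot x|\le1\text{ for }k=1,\dots,K\}.$$

**Theorem 4.1 (USOT: Minimax rate with $K$ slices).** *Let $p\ge1$, and let $\theta_1,\dots,\theta_K$ be linearly independent. With constants depending only on $p$ and $\rho$,*
$$
\mathcal R_n(\mathrm{USOT}_K;\mathsf P)\asymp\mathcal E_n(\mathrm{USOT}_K;\mathsf P)\asymp\min\Big\{K^{\frac{2p-1}{2p+1}}\,n^{-\frac{2p}{2p+1}},\ n^{-\frac12}\Big\}.
$$
*The upper bound holds for arbitrary directions.*

Independent uniform directions are almost surely linearly independent when $K\le d$. Since $\mathsf B\subset\mathsf P$, the upper bound also holds on $\mathsf B$. The lower bound uses measures that are adapted to the directions and need not lie in $\mathsf B$.

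In the GHK setting, the rate is $\min\{K^{3/5}n^{-4/5},n^{-1/2}\}$. The gain over balanced transport thus disappears at $K\asymp\sqrt n$. By contrast, SUOT satisfies the bound $n^{-4/5}$ for every $K$.

## 5 Conclusion

Sharing one reweighting among all slices has a polynomial statistical cost, which grows with the dimension and with the number of slices. We determined this cost exactly for uniformly distributed slices when $p$ is near $1$, and for linearly independent slices for all $p$. The exact exponent for uniformly distributed slices in the GHK setting remains open.

## A Postponed proofs for Section 3

### A.1 Dual potentials and a testing bound

Minimax lower bounds usually rely on a triangle inequality. We use a pair of opposite dual potentials instead.

Call $f:\mathbb R^d\to\mathbb R$ *admissible for* a closed set $\mathsf X$ if $f(x)=\int f_\theta(\theta\cdot x)\,d\sigma(\theta)$, where $(\theta,t)\mapsto f_\theta(t)$ is bounded and Borel, and
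$$
|f_\theta(\theta\cdot x)-f_\theta(t)|\le|\theta\cdot x-t|^p\qquad\text{for all }\theta,\ x\in\mathsf X,\ t\in\mathbb R.\tag{2}
$$
Then $\lambda f$ is admissible for $|\lambda|\le1$. A sufficient condition for (2) is that, for some $\delta>0$,
$$
|f_\theta|\le\delta^p/2,\quad\text{and $f_\theta$ is constant on $[\theta\cdot x-\delta,\theta\cdot x+\delta]$ for each }x\in\mathsf X.\tag{3}
$$
This definition and the next lemma apply to any probability $\sigma$ on the sphere. Put $\varphi^\circ(z)=\rho(1-e^{-z/\rho})$.

**Lemma A.1.** *Let $f$ be admissible for $\mathsf X$, let $\alpha,\alpha'\in\mathcal P(\mathsf X)$, and let $\beta\in\mathcal P(\mathbb R^d)$. Then*
$$\mathrm{USOT}(\alpha,\beta)\ge\int\varphi^\circ(f)\,d\alpha+\int\varphi^\circ(-f)\,d\beta.\tag{4}$$
*If $|f|\le\rho$ on the supports of the three measures, then*
$$\mathrm{USOT}(\alpha,\beta)+\mathrm{USOT}(\alpha',\beta)\ge\int f\,d(\alpha-\alpha')-\frac1\rho\int f^2\,d(\alpha+\alpha'+2\beta).\tag{5}$$

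*Proof.* In any pair $(\pi_1,\pi_2)$ of finite cost, $\pi_1$ is concentrated on $\mathsf X$. Hence (2) gives $\mathrm{SOT}(\pi_1,\pi_2)\ge\int f\,d(\pi_1-\pi_2)$. The inequality $zu+\rho(u\log u-u+1)\ge\varphi^\circ(z)$ now yields (4). For (5), apply (4) to $(\alpha,f)$ and to $(\alpha',-f)$, and use $\varphi^\circ(z)\ge z-z^2/\rho$ for $|z|\le\rho$. ∎

**Lemma A.2.** *Let $\mathsf X=\{x_0,\dots,x_N\}\subset\mathsf Y$ with $N\ge3$, and let $a,A\in(0,1]$. Let $\mathcal K\subset[-1,1]^N$ be a symmetric convex set of volume at least $(25a)^N$. Suppose that for each $w\in\mathcal K$, with the convention $w_0=0$, there is a function $f_w$ admissible for $\mathsf X$ such that*
$$\sup_{\mathsf Y}|f_w|\le A/a,\qquad|f_w(x_i)-Aw_i|\le a^2A/4\quad(0\le i\le N).$$
*Then $\mathcal R_n(\mathrm{USOT};\mathsf Y)\ge c(a,\rho)A^2$ for all $n\le N/A^2$.*

*Proof.* A ball of radius $2a\sqrt N$ in $\mathbb R^N$ has volume at most $(2a\sqrt{2\pi e})^N\le(9a)^N$. A maximal $2a\sqrt N$-separated set $\Omega\subset\mathcal K$ therefore has at least $e^N$ elements. With $\bar\omega=N^{-1}\sum_i\omega_i$, define
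$$\alpha_\omega=\frac1{2N}\sum_{i=1}^N\Big(1+\frac{A\omega_i}2\Big)\delta_{x_i}+\frac12\Big(1-\frac{A\bar\omega}2\Big)\delta_{x_0}.$$
Then $n\,\mathrm{KL}(\alpha_\omega|\alpha_0)\le nA^2/4\le N/4$. By Fano's inequality (Tsybakov, 2009), any estimator of a uniformly distributed $\omega\in\Omega$ errs with probability at least $1-(N/4+\log2)/N\ge1/2$.

For distinct $\omega,\omega'\in\Omega$, the vector $w=(\omega-\omega')/2$ lies in $\mathcal K$ and satisfies $|w|^2\ge a^2N$. Thus
$$\int f_w\,d(\alpha_\omega-\alpha_{\omega'})=\frac A2\Big(\frac1N\sum_{i=1}^Nw_if_w(x_i)-\bar wf_w(x_0)\Big)\ge\frac{a^2A^2}4.$$
Apply (5) to $\lambda f_w$, with $\lambda=\min\{1,\rho a^4/32\}$. For every $\beta\in\mathcal P(\mathsf Y)$,
$$\mathrm{USOT}(\alpha_\omega,\beta)+\mathrm{USOT}(\alpha_{\omega'},\beta)\ge\frac{\lambda a^2A^2}4-\frac{4\lambda^2A^2}{\rho a^2}\ge\frac{\lambda a^2A^2}8.$$
Given $\hat\beta$, estimate $\omega$ by minimizing $\mathrm{USOT}(\alpha_{\omega'},\hat\beta)$ over $\omega'\in\Omega$. Whenever this estimate is wrong, $\mathrm{USOT}(\alpha_\omega,\hat\beta)\ge\lambda a^2A^2/16$. ∎

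### A.2 Atoms in the ball: Proof of Theorem 3.2(i)

Let $0<r<1/10$ be small. Let $y_1,\dots,y_N$ be a maximal $4r$-separated subset of $\frac12\mathsf B$, so that $N\asymp r^{-d}$. Put $x_0=e_1$, and consider points $x_1,\dots,x_N$ with $|x_i-y_i|\le r$. They are $2r$-separated, so a slab of width $r$ contains $O(r^{1-d})$ of them.

**Step 1: Lipschitz potentials.** The constants in this step do not depend on the choice of the $x_i$. Fix a smooth radial function $\zeta$ supported in the open unit ball, with $0\le\zeta\le1$ and $\zeta(0)=1$. Fourier inversion in polar coordinates gives
$$\zeta(x)=\int\psi(\theta\cdot x)\,d\sigma(\theta),\qquad\psi(t)=c_d\int_{\mathbb R}|s|^{d-1}\hat\zeta(se_1)e^{ist}\,ds.$$
The function $\psi$ is real, smooth and bounded. For $j\ge1$, the function $s^j|s|^{d-1}\hat\zeta(se_1)$ has integrable weak derivatives up to order $d$. Therefore
$$|\psi^{(j)}(t)|\le C_j(1+|t|)^{-d}\qquad(j\ge1).\tag{6}$$
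For $w\in\mathbb R^N$, set
$$h_w(x)=\sum_{i=1}^Nw_i\,\zeta\Big(\frac{x-x_i}r\Big),\qquad h_{w,\theta}(t)=\sum_{i=1}^Nw_i\,\psi\Big(\frac{t-\theta\cdot x_i}r\Big).$$
Then $h_w(x)=\int h_{w,\theta}(\theta\cdot x)\,d\sigma(\theta)$. Also $|h_w|\le\max_i|w_i|$, and $h_w(x_i)=w_i$ for $0\le i\le N$. Define
$$H_w(\theta,t)=r^{\frac{d+1}2}h_{w,\theta}'(t)=r^{\frac{d-1}2}\sum_iw_i\,\psi'\Big(\frac{t-\theta\cdot x_i}r\Big).$$
We claim that there are $\Lambda\ge1$ and $a\le1/25$, depending only on $d$, such that the symmetric convex set
$$\mathcal K=\{w\in[-1,1]^N:\ |H_w|\le\Lambda\text{ on }\mathbb S^{d-1}\times\mathbb R\}$$
has volume at least $(25a)^N$. We follow the Gaussian volume argument used for vector balancing by Gluskin (1989).

For $|t|\ge1$ and $w\in[-1,1]^N$, (6) gives $|H_w|\lesssim Nr^d\lesssim1$. It remains to treat $\mathbb S^{d-1}\times[-1,1]$. Cover this set by $O(N)$ balls $D\subset\mathbb R^{d+1}$ of radius $r$ centered on it, and extend $H_w$ to them by the same formula.

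Let $w$ be standard Gaussian. By (6) and the bound on the number of points in a slab, every derivative of order $|k|\le d+1$ satisfies, on $D$,
$$\mathbb E\big|r^{|k|}\partial^kH_w(\theta,t)\big|^2\lesssim r^{d-1}\sum_i\Big(1+\frac{|t-\theta\cdot x_i|}r\Big)^{-2d}\lesssim1.$$
The Sobolev embedding on $D$, rescaled to unit radius, gives $\mathbb E\sup_D|H_w|^2\lesssim1$. So for large $\Lambda$, each set $\{w:\sup_D|H_w|\le\Lambda\}$ has Gaussian measure at least $1/2$. The same holds for each set $\{|w_i|\le1\}$.

The Gaussian correlation inequality (Royen, 2014) states that an intersection of closed symmetric convex sets has Gaussian measure at least the product of their measures. Hence $\mathcal K$ has Gaussian measure at least $2^{-CN}$. The Gaussian density is at most $1$, so the claim follows.

**Step 2: Choice of the atoms.** Put $L=a^2r^{(d+1)/2}/(4\Lambda)$. We show that for small $r$ the points can be chosen so that
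$$\text{every slab of width $2L$ contains at most $C_0Lr^{-d}$ of the points $x_0,\dots,x_N$,}\tag{7}$$
where $C_0$ depends only on $d$.

Draw the $x_i$, $i\ge1$, independently and uniformly in the balls $B(y_i,r)$. A slab of width $4L\le r$ meets $O(r^{1-d})$ of these balls, and contains each corresponding point with probability $O(L/r)$. Its expected number of points is at most $\mu=CLr^{-d}\asymp r^{-(d-1)/2}$. By Chernoff's bound, this number exceeds $6\mu$ with probability at most $2^{-6\mu}$.

An $L/2$-net of directions and offsets gives $O(L^{-d})$ slabs of width $4L$ such that the intersection of $\mathsf B$ with any slab of width $2L$ lies in one of them. Since $d\ge2$, a union bound proves (7) for small $r$.

**Step 3: Flattening the potentials near the atoms.** Let $\delta=r^d/(4C_0)$, which is at most $L/2$ for small $r$. Put
$$E_\theta=\bigcup_{i=0}^N[\theta\cdot x_i-\delta,\ \theta\cdot x_i+\delta].$$
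By (7), $E_\theta$ covers at most half of each interval $I=[jL,(j+1)L]$, $j\in\mathbb Z$. Let $T_\theta$ be the continuous piecewise affine map that fixes $L\mathbb Z$, has slope $0$ on $E_\theta$, and has slope $L/|I\setminus E_\theta|$ on $I\setminus E_\theta$. It is $2$-Lipschitz, and $|T_\theta(t)-t|\le L$.

For $w\in\mathcal K$, define
$$A=\frac{\delta^{p-1}r^{(d+1)/2}}{2\Lambda},\qquad f_\theta=A\,h_{w,\theta}\circ T_\theta,\qquad f_w(x)=\int f_\theta(\theta\cdot x)\,d\sigma(\theta).$$
The function $f_\theta$ is $\delta^{p-1}$-Lipschitz, and is constant within distance $\delta$ of each projected atom. It therefore satisfies (2). Moreover,
$$|f_w-Ah_w|\le A\Lambda r^{-(d+1)/2}L=a^2A/4.$$
Thus Lemma A.2 applies with $\mathsf Y=\mathsf B$, and $N/A^2\asymp r^{-(2pd+1)}$. Taking $r=cn^{-1/(2pd+1)}$ with $c$ small gives
$$\mathcal R_n(\mathrm{USOT})\gtrsim A^2\asymp N/n\asymp n^{-1+d/(2pd+1)}.\qquad∎$$

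### A.3 Isolated atoms: Proof of Theorem 3.2(ii) and Proposition 3.6

Both proofs use the following construction. Suppose that $S_1,\dots,S_N\subset\mathbb S^{d-1}$ have the same measure $\eta>0$, and that
$$|\theta\cdot(x_j-x_i)|>2\delta\qquad\text{for }\theta\in S_i,\ 0\le j\le N,\ j\ne i.\tag{8}$$
For $w\in\mathcal K=[-1,1]^N$, put
$$f_\theta(t)=\frac{\delta^p}2\sum_{i=1}^Nw_i\,\mathbf 1\{\theta\in S_i\}\,\mathbf 1\{|t-\theta\cdot x_i|\le\delta\}.$$
By (8), these functions satisfy (3). Their average $f_w$ is admissible, and $f_w(x_i)=Aw_i$ for $0\le i\le N$, with $A=\delta^p\eta/2$.

*Proof of Theorem 3.2(ii).* Let $s>0$ be small. Take $x_0=0$ and a maximal $s$-separated set $x_1,\dots,x_N$ in $\mathbb S^{d-1}$. Put $S_i=\{\theta:|\theta-x_i|\le s/4\}$ and $\delta=s^2/16$. For $\theta\in S_i$ and $j\neq i$,
$$\theta\cdot x_i\ge1-s^2/32,\qquad\theta\cdot x_j\le1-9s^2/32.$$
So (8) holds, with $N\asymp s^{1-d}$ and $A\asymp s^{2p+d-1}$.

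If the index $i$ contributes to $f_w(y)$ for some $y\in\mathsf B$, then $\theta\cdot y\ge1-3s^2/32$ for some $\theta\in S_i$. This forces $|y-x_i|\le s$. Only $O(1)$ indices can satisfy this, so $\sup_{\mathsf B}|f_w|\lesssim A$.

Lemma A.2 applies with $a=a(d)$ and $N/A^2\asymp s^{-(3d+4p-3)}$. Taking $s=cn^{-1/(3d+4p-3)}$ gives the result. ∎

*Proof of Proposition 3.6.* We may assume that $N\ge3$ and that the minimal distance $\Delta$ is positive. Let $S_i$ be the set of directions within distance $\Delta/4$ of a fixed unit normal to $l_i$. Then (8) holds with $\delta=\Delta/8$, and $A\asymp\Delta^3$.

Apply Lemma A.2 with $\mathsf Y=\mathsf X$, $a=1/25$ and $n=\lfloor N/A^2\rfloor$. Since $\mathcal R_n(\mathrm{USOT};\mathsf X)\le\mathcal E_n(\mathrm{USOT})$, we obtain $A^2\lesssim C(A^2/N)^\kappa$. Rearranging proves the claim. ∎

### A.4 Upper bound: Proof of Theorem 3.3

**Step 1: Reweighting on an adaptive partition.** Fix $\alpha\in\mathcal P(\mathsf B)$ and a dyadic number $r_0\le1$. Put $M=r_0^{-d}$ and $\tau_r=r_0/(rM)$.

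Start with the half-open dyadic cubes of side $r_0$ that meet $\mathsf B$. Split a cube $Q$ of side $r$ into its $2^d$ children whenever $\alpha(Q)>\tau_r$. This terminates because $\tau_r\ge1$ for small $r$. At most $Mr/r_0$ cubes of side $r$ are split, so there are $O(M)$ final cubes. Discard those of mass zero, and set
$$\pi=\sum_Q\hat\alpha_n(Q)\,\alpha(\cdot\,|\,Q).$$
Then $\mathbb E\,\mathrm{KL}(\pi|\alpha)\le\sum_Q\operatorname{Var}(\hat\alpha_n(Q))/\alpha(Q)\lesssim M/n$.

Let $\alpha_r,\pi_r,\nu_r$ be the restrictions of $\alpha,\pi,\hat\alpha_n$ to the union of the final cubes of side $r$. The measures $\pi_r$ and $\nu_r$ have equal mass. Adding transport plans gives
$$\mathbb E\,\mathrm{USOT}(\alpha,\hat\alpha_n)\lesssim\frac Mn+\sum_{r\le r_0}\mathbb E\,\mathrm{SOT}(\pi_r,\nu_r),\tag{9}$$
where the sum is over dyadic $r$.

**Step 2: Reduction to slab masses.** Fix $r$ and put $R=2\sqrt d\,r$. For a direction $\theta$, let $F,G,F_Q$ be the distribution functions of the projections of $\pi_r,\nu_r,\alpha(\cdot|Q)$. For $p>1$,
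$$\mathrm{OT}(\theta_\sharp\pi_r,\theta_\sharp\nu_r)=p(p-1)\iint_{s<t}(t-s)^{p-2}\big[(G(s)-F(t))_++(F(s)-G(t))_+\big]\,ds\,dt.\tag{10}$$
This classical type of identity (compare Bobkov and Ledoux, 2019) follows by applying $(y-x)_+^p=p(p-1)\iint_{x\le s<t<y}(t-s)^{p-2}ds\,dt$ to the monotone coupling.

Write $s=z-\ell/2$ and $t=z+\ell/2$, and set
$$m_\ell(\theta,z)=\alpha_r(s<\theta\cdot x\le t),\qquad u(\theta,z)=\alpha_r(|\theta\cdot x-z|\le R).$$
The variable $G(s)-F(t)$ is the sample average of a function $\xi$. On each final cube $Q$ of side $r$ we have $\xi(x)=\mathbf 1\{\theta\cdot x\le s\}-F_Q(t)$, and $\xi=0$ elsewhere. Its mean is $-m_\ell$.

The cubes have diameter $R/2$. So $\xi\le0$ if $\ell>R$. If $\ell\le R$, then $\xi$ vanishes unless $|\theta\cdot x-z|\le R$, and the sample average has variance at most $u/n$. The same statements hold for $F(s)-G(t)$. Since $(y-m)_+\le\min\{|y|,y^2/m\}$, identity (10) gives
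$$\mathbb E\,\mathrm{SOT}(\pi_r,\nu_r)\lesssim\int_0^R\ell^{p-2}J(\ell)\,d\ell,\qquad J(\ell)=\iint_{u>0}\min\Big\{\sqrt{\frac un},\frac u{nm_\ell}\Big\}\,dz\,d\sigma.\tag{11}$$
The variable $z$ ranges over a bounded interval, and $\int u\,dz\le2R$. By Cauchy–Schwarz,
$$J(\ell)\le\iint\sqrt{u/n}\,dz\,d\sigma\lesssim\sqrt{r/n}.\tag{12}$$

For $p=1$, use $\mathrm{OT}=\int|F-G|$ in place of (10). This gives $\mathbb E\,\mathrm{SOT}(\pi_r,\nu_r)\lesssim\sqrt{r/n}$, and hence (15) below with $b=0$. From now on, assume $p>1$.

**Step 3: Nearly empty slabs.** We compare slab masses at two scales in $L^2$. This is the high–low method of Roth (1972) and Guth et al. (2019); see also Cohen et al. (2024).

Let $\chi$ be a smooth even probability density supported in $(-1/2,1/2)$ and positive on $[-1/4,1/4]$. Put $\chi_\ell=\ell^{-1}\chi(\cdot/\ell)$ and $g_\ell(\theta,z)=\int\chi_\ell(z-\theta\cdot x)\,d\alpha_r(x)$. Set $\gamma=(1+4b)/d<1$. We claim that for $\ell\le R$,
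$$\iint(g_{4R}-g_\ell)^2\,dz\,d\sigma\lesssim\frac{\tau_r}\ell+\frac{\tau_r^\gamma}r.\tag{13}$$
The left side equals $\iint k(x-y)\,d\alpha_r(x)\,d\alpha_r(y)$, where
$$k(v)=\int\Psi(\theta\cdot v)\,d\sigma(\theta),\qquad\Psi=(\chi_{4R}-\chi_\ell)*(\chi_{4R}-\chi_\ell).$$
The function $\Psi$ is supported in $[-4R,4R]$, with $\|\Psi\|_\infty\lesssim1/\ell$ and $\|\Psi\|_1\le4$. Its moments of orders $0$ to $3$ vanish, because each factor is even and has integral zero.

The density of $\theta\cdot v$ is proportional to $|v|^{-1}(1-t^2/|v|^2)^{(d-3)/2}$. For $|v|\ge8R$, Taylor expansion to third order on $[-4R,4R]$ therefore gives $|k(v)|\lesssim r^4/|v|^5$.

Each final cube of side $r$ has mass at most $\tau_r$. Hence, for $h\ge r$,
$$\alpha_r(B(x,h))\lesssim\min\{1,\tau_r(h/r)^d\}\le\tau_r^\gamma(h/r)^{1+4b}.$$
Pairs with $|x-y|\le8R$ contribute $O(\tau_r/\ell)$. Pairs at distance of order $2^jr\ge8R$ contribute $O(2^{-4(1-b)j}\tau_r^\gamma/r)$. Since $b<1$, summing over $j$ proves (13).

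Now $g_\ell\lesssim m_\ell/\ell$ and $g_{4R}\gtrsim u/r$. So for a small constant $c$, we have $u/r\lesssim g_{4R}-g_\ell$ on the set $\{m_\ell\le cu\ell/r\}$. On this set, bound the integrand of $J$ by $\sqrt{u/n}$, and apply Hölder's inequality and (13). Elsewhere, $u/(nm_\ell)\lesssim r/(n\ell)$. We obtain
$$J(\ell)\lesssim\frac r{n\ell}+\sqrt{\frac rn}\Big[\Big(\frac{\tau_r}\ell\Big)^{1/4}+\Big(\frac{\tau_r^\gamma}r\Big)^{1/4}\Big].\tag{14}$$

**Step 4: Summation.** In (11), use (12) for $\ell\le1/M$ and (14) for $\ell>1/M$. The assumption $b\le(d-1)(p-1)$ gives $M^{1-p}\le r_0^{p-1+b}$. We also have
$$M^{-1/4}\int_{1/M<\ell\le R}\ell^{p-9/4}\,d\ell\lesssim r_0^{p-1+b}.$$
Indeed, the left side is $O(M^{1-p})$ if $p<5/4$. Otherwise it is $O(r_0^{p-1+(d-1)/4}\log(2M))$, and $b<(d-1)/4$. Consequently,
$$\mathbb E\,\mathrm{SOT}(\pi_r,\nu_r)\lesssim\frac{rM}n+\frac{r_0^{p-1/2+b}}{\sqrt n}\Big[\Big(\frac r{r_0}\Big)^{1/4}+\Big(\frac r{r_0}\Big)^{p-(3+\gamma)/4}\Big].$$
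Both powers of $r/r_0$ are positive. Summing in (9) yields
$$\mathbb E\,\mathrm{USOT}(\alpha,\hat\alpha_n)\lesssim\frac{r_0^{-d}}n+\frac{r_0^{p-1/2+b}}{\sqrt n}.\tag{15}$$
The choice $r_0\asymp n^{-1/(2d+2p-1+2b)}$ completes the proof. ∎

### A.5 Comparison of SUOT and USOT: Proof of Theorem 3.5

**The inequality.** Let $\mu,\nu\in\mathcal P([-1,1])$. Kantorovich duality provides optimal potentials $f,g$ for $\mathrm{OT}(\mu,\nu)$ that are feasible on $[-1,1]^2$ and satisfy $|f|,|g|\le2^p$. The pair $(\lambda f,\lambda g)$ remains feasible for $0\le\lambda\le1$. If also $\lambda\le2^{-p}\rho$, the argument of Lemma A.1 gives
$$\mathrm{UOT}(\mu,\nu)\ge\lambda\,\mathrm{OT}(\mu,\nu)-2\cdot4^p\lambda^2/\rho.$$
Since $\mathrm{OT}\le2^p$, we may take $\lambda$ to be a small multiple of $\mathrm{OT}(\mu,\nu)$. This gives $\mathrm{UOT}\ge c(p,\rho)\,\mathrm{OT}^2$. By Jensen's inequality, $\mathrm{SUOT}\ge c\,\mathrm{SOT}^2\ge c\,\mathrm{USOT}^2$.

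**The example.** Fix a plane through the origin, and unit vectors $v_1,v_2,v_3$ in it at angles of $120^\circ$. In this plane, let $D_i$ be the disc of center $v_i/2$ and radius $3/10$, and let $D_0$ be the disc of center $0$ and radius $1/50$. Let $\beta$ be uniform on $D_1\cup D_2\cup D_3$ and $\nu$ uniform on $D_0$. Put $\alpha_\varepsilon=(1-\varepsilon)\beta+\varepsilon\nu$.

For each unit vector $\theta$ in the plane, some $i$ has $|\theta\cdot v_i|\le1/2$. Since $1/4+1/50<3/10$, the density of $\theta_\sharp\beta$ is bounded below on the projection of $D_0$. Thus $\theta_\sharp\nu\le C\theta_\sharp\beta$ for an absolute constant $C$. By scaling, this holds for every $\theta\in\mathbb S^{d-1}$. Therefore
$$\mathrm{UOT}(\theta_\sharp\alpha_\varepsilon,\theta_\sharp\beta)\le\rho\,\mathrm{KL}(\theta_\sharp\alpha_\varepsilon|\theta_\sharp\beta)\lesssim\varepsilon^2.$$

Next, let $S_i=\{\theta:|\theta-v_i|\le1/50\}$ and $\eta=\sigma(S_i)$. For $\theta\in S_i$, we have $\theta\cdot x\ge0.18$ on $D_i$ and $\theta\cdot x\le0.07$ on the other three discs. Hence
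$$f_\theta(t)=20^{-p}\big(\eta-\mathbf 1\{\theta\in S_1\cup S_2\cup S_3\}\,\mathbf 1\{t>1/8\}\big)$$
satisfies (2) on the union of the four discs. Its average $f$ vanishes on $D_1\cup D_2\cup D_3$ and equals $20^{-p}\eta$ on $D_0$. By (4), $\mathrm{USOT}(\alpha_\varepsilon,\beta)\ge\varepsilon\,\varphi^\circ(20^{-p}\eta)$. ∎

## B Postponed proofs for Section 4

In B.1 and B.2, constants depend only on $p$ and $\rho$. Put $m=\lceil(n/K^2)^{1/(2p+1)}\rceil$, and note that $m\le n$. The rate in Theorem 4.1 is of order $m^{1/2-p}n^{-1/2}$.

### B.1 Upper bound in Theorem 4.1

If $K^2\ge n$, the argument for (1) suffices. Assume $K^2<n$, and partition $[-1,1]$ into intervals $I_1,\dots,I_m$ of length $2/m$. Let $V\subset L^2(\alpha)$ be the span of the indicators of the $Km$ slabs $\{\theta_k\cdot x\in I_j\}$. Let $\Pi$ be the orthogonal projection onto $V$, and $(v_l)$ an orthonormal basis of $V$. Define
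$$u=\sum_lv_l\int v_l\,d(\hat\alpha_n-\alpha).$$
Its $L^2(\alpha)$ norm satisfies $\mathbb E\|u\|^2\le Km/n$. Almost surely, the signed measure $(1+u)\alpha$ gives each slab the same mass as $\hat\alpha_n$.

Put $\pi=(1+u)_+\alpha$ and $\nu=(1+u)_-\alpha$, and let $q$ be the mass of $\nu$. Since $(1+u)_-\le\min\{|u|,u^2\}$, both $q$ and $q^2$ are at most $\|u\|^2$. We use the pair $(\pi,(1+q)\hat\alpha_n)$ in the definition of $\mathrm{USOT}_K$. Each of its two KL terms is at most $\|u\|^2$. In each direction, moving $\nu$ to $q\hat\alpha_n$ costs at most $2^pq$. The triangle inequality for $\mathrm{OT}^{1/p}$ gives
$$\mathrm{USOT}_K(\alpha,\hat\alpha_n)\lesssim\|u\|^2+\frac1K\sum_k\mathrm{OT}\big((\theta_k)_\sharp\pi,(\theta_k)_\sharp(\hat\alpha_n+\nu)\big).$$

The two measures in the $k$-th term give the same mass to every $I_j$, so their monotone coupling moves points by at most $2/m$. This term is therefore at most $(2/m)^{p-1}\int|D_k(t)|\,dt$, where, with $U=\{\theta_k\cdot x\le t\}$,
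$$D_k(t)=(\hat\alpha_n+\nu-\pi)(U)=\int(\mathbf 1_U-\Pi\mathbf 1_U)\,d(\hat\alpha_n-\alpha).$$
For $t\in I_j$, approximating $U$ by a union of slabs gives
$$\mathbb E\,D_k(t)^2\le\frac{\|\mathbf 1_U-\Pi\mathbf 1_U\|^2}n\le\frac{\alpha(\theta_k\cdot x\in I_j)}n.$$
By Cauchy–Schwarz, $\mathbb E\int|D_k|\le2/\sqrt{mn}$. Hence
$$\mathbb E\,\mathrm{USOT}_K(\alpha,\hat\alpha_n)\lesssim Km/n+m^{1/2-p}n^{-1/2}.$$
The two terms have the same order for our choice of $m$. ∎

### B.2 Lower bound in Theorem 4.1

We use a hypercube of measures, as in Assouad's method (Tsybakov, 2009). By linear independence, there is a linear map $\Phi:\mathbb R^K\to\mathbb R^d$ with $\theta_k\cdot\Phi(y)=y_k$. Put $t_j=j/(2m)$ and $\varepsilon=\frac14\sqrt{m/n}$. For $\omega\in\{\pm1\}^{K\times m}$, let $\alpha_\omega\in\mathcal P(\mathsf P)$ be the law of $\Phi(Y)$, where $Y$ has independent coordinates and
$$\mathbb P(Y_k=t_{2j-1})=\frac{1+\varepsilon\omega_{kj}}{2m},\qquad\mathbb P(Y_k=t_{2j})=\frac{1-\varepsilon\omega_{kj}}{2m}.$$

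Let $\hat\beta$ be any estimator with values in $\mathcal P(\mathbb R^d)$. Draw $\omega$ uniformly, and then the sample from $\alpha_\omega$. Given the sample, draw $\omega'$ from the posterior, independently of $\omega$. The pairs $(\omega,\hat\beta)$ and $(\omega',\hat\beta)$ have the same law.

Put $w=(\omega-\omega')/2$. The likelihood factorizes over $(k,j)$, so the $w_{kj}$ are independent and centered given the sample. Two sign patterns that differ in one coordinate give sample laws with KL divergence at most $3n\varepsilon^2/m=3/16$. By Pinsker's inequality, any randomized estimator of $\omega_{kj}$ errs with probability at least $1/4$. In particular, $\mathbb E\,w_{kj}^2\ge1/4$.

Let $\delta=1/(5m)$, $\lambda=\min\{1,\rho/80\}$ and $A=\lambda\delta^p/2$. Define
$$s_j(t)=\mathbf 1\{|t-t_{2j-1}|\le\delta\}-\mathbf 1\{|t-t_{2j}|\le\delta\},\qquad f(x)=\frac AK\sum_{k,j}w_{kj}\,s_j(\theta_k\cdot x).$$
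By (3), $f$ is admissible for the common support of the $\alpha_\omega$, and $|f|\le A\le\rho$. Moreover,
$$\mathbb E\int f\,d(\alpha_\omega-\alpha_{\omega'})=\frac{2A\varepsilon}{Km}\sum_{k,j}\mathbb E\,w_{kj}^2\ge\frac{A\varepsilon}2.$$
The coordinates of $Y$ are independent, so $\int f^2d\alpha_\omega\le A^2(1/K+\varepsilon^2)$, and likewise for $\omega'$. For each fixed $x$, the conditional independence of the $w_{kj}$ gives $\mathbb E[f(x)^2\mid\text{sample}]\le A^2/K$. Thus $\mathbb E\int f^2d\hat\beta\le A^2/K$. Taking expectations in (5),
$$2\,\mathbb E\,\mathrm{USOT}_K(\alpha_\omega,\hat\beta)\ge\frac{A\varepsilon}2-\frac{4A^2}\rho\Big(\frac1K+\varepsilon^2\Big).$$
Our choice of $m$ ensures $m^{-p}/K\le4\varepsilon$, so $A(1/K+\varepsilon^2)\le5\lambda\varepsilon$. The right side is therefore at least $A\varepsilon/4\asymp m^{1/2-p}n^{-1/2}$. ∎

### B.3 One slice: Proof of Theorem 3.1

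For each $\theta$, the measure $\theta_\sharp\hat\alpha_n$ is the empirical measure of $\theta_\sharp\alpha\in\mathcal P([-1,1])$. Applying B.1 with $K=d=1$ and integrating over $\theta$ gives the upper bound.

For the lower bound, B.2 with $K=d=1$ provides a prior on $\mathcal P([0,1])$ under which every $\mathcal P(\mathbb R)$-valued estimator has average UOT loss $\gtrsim n^{-2p/(2p+1)}$. Place these measures on the first coordinate axis of $\mathbb R^d$, and let $\hat\beta$ be any estimator.

Fix $\theta$ with $|\theta\cdot e_1|\ge1/2$. Rescaling the line by $1/(\theta\cdot e_1)$ maps $\theta_\sharp\alpha_\omega$ to the original univariate measure, and maps $\theta_\sharp\hat\beta$ to an estimator of it. This rescaling preserves KL and multiplies transport costs by at most $2^p$. Hence
$$\mathbb E\,\mathrm{UOT}(\theta_\sharp\alpha_\omega,\theta_\sharp\hat\beta)\gtrsim n^{-2p/(2p+1)}.$$
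These directions have positive $\sigma$-measure, and integrating over them completes the proof. ∎
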